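# One-Sided Action Matching Gives Polynomial-Size Abstractions of Unstable Linear Control Problems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many abstract states are needed to control a continuous Markov decision process (MDP) as its effective horizon $H=1/(1-\gamma)$ grows. We show that approximate homomorphisms, measured by the lax bisimulation metric (Taylor et al., 2008), need exponentially many, even for a scalar unstable linear system with a bounded actuator. Matching actions in one direction at a time removes this growth. For linear dynamics of fixed dimension, a polytope of actions, and Gaussian or other regular noise (possibly degenerate or absent), we construct an aggregation of size polynomial in $H$, $1/\varepsilon$ and a bound on the problem data. For every Lipschitz reward that is locally constant in the state outside a given box, the lifted optimal policy has normalized loss at most $\varepsilon$ from every state. No stability, controllability or concavity is assumed, and with a simulator the policy can be found in polynomial time. A second construction handles compact convex invariant constraints with log-concave noise, from a given initial state and using memory. Its size bound does not depend on the system matrices.

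## 1 Introduction

State abstraction replaces a large MDP by a small one, whose optimal policy is then carried back to the original problem. MDP homomorphisms (Ravindran & Barto, 2003, 2004) allow this translation to relabel actions differently at each state. Building on the metrics of Ferns et al. (2004), Taylor et al. (2008) introduced the lax bisimulation metric, and bounded the loss caused by merging states that are close in it. They demonstrated the resulting compression on a finite example and left continuous states as an important open direction. The metric has since been used in continuous control (Rezaei-Shoshtari et al., 2022). However, a loss bound does not say how many classes are required.

For continuous problems, the main difficulty is instability. Classical discretization bounds are polynomial in the horizon when transitions have Lipschitz densities (Chow & Tsitsiklis, 1991), or when discounting outweighs the expansion of the dynamics (Hinderer, 2005). Otherwise, their constants can grow exponentially. Bounds for nonconvex multistage programs similarly depend on Lipschitz or penalty constants of the value functions (Zhang & Sun, 2022). In symbolic control, approximately bisimilar finite models are built under incremental stability (Pola et al., 2008). Stabilizing feedback can replace stability (Tabuada, 2008; Haesaert et al., 2017), provided that the actuator has room for the correction. Without stability, one obtains models that are sound but may miss good controllers (Zamani et al., 2012), or that are complete relative to a perturbed system (Liu, 2017).

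In this paper, we give abstractions of polynomial size for linear systems of fixed dimension with saturating actuators, with no assumption of stability or spare control authority. We keep the architecture of Taylor et al.: a partition, state-dependent relabelings, and a lifted policy. We replace their metric by its one-sided version, for which we prove a polynomial covering bound. This yields near-optimal control from every state, for Lipschitz rewards that vary with the state only in a bounded box (Theorem 10), and a polynomial-time algorithm (Corollary 11). We then treat convex state constraints, from a given initial state (Theorem 13). Finally, we show that both ingredients are needed. Two-sided matching can require exponentially many classes (Theorem 16), and so can aggregation without relabeling (Theorem 17).

One-sided metrics and their value bounds are known (de Alfaro et al., 2008; Chatterjee et al., 2010; Castro & Precup, 2010). Our contribution is the size bounds. A qualitative precursor is the result of Henzinger et al. (1995) that certain hybrid automata without finite bisimulation quotients have finite simulation quotients.

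## 2 Background

We consider MDPs with state space $S$, action sets $U(s)$, transition laws $P(s,a)$, rewards $R(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. We normalize the optimal value functions as $v=(1-\gamma)V^*$ and $q=(1-\gamma)Q^*$. The *loss* of a policy $\pi$ at $s$ is $v(s)-(1-\gamma)V^\pi(s)$. Value iteration starts from $v_0=0$ and sets
$$q_{i+1}(s,a)=(1-\gamma)R(s,a)+\gamma\int v_i\,dP(s,a),\qquad v_{i+1}(s)=\sup_a q_{i+1}(s,a).$$
In all our models these functions are upper semicontinuous, hence Borel, and converge uniformly to $q$ and $v$ (Bertsekas & Shreve, 1978).

For $d:S\times S\to[0,1]$, not necessarily symmetric, a *test function* is a Borel map $f:S\to[0,1]$ with $f(s)-f(u)\le d(s,u)$ for all $s,u$. The Kantorovich distance $K(d)(P,Q)$ is the supremum of $\int f\,dP-\int f\,dQ$ over test functions. State-action pairs are compared by
$$\delta(d)((s,a),(u,b))=(1-\gamma)|R(s,a)-R(u,b)|+\gamma K(d)(P(s,a),P(u,b)).$$
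This is monotone in $d$ and satisfies the triangle inequality. The lax bisimulation metric is obtained from $d_0=0$ by iterating the Hausdorff construction:
$$d_{i+1}(s,u)=\max\Big\{\sup_a\inf_b\delta(d_i)((s,a),(u,b)),\ \sup_b\inf_a\delta(d_i)((s,a),(u,b))\Big\}.$$
We write $d_{fix}=\sup_i d_i$. On finite MDPs, this is the metric of Taylor et al. with $c_r=1-\gamma$ and $c_p=\gamma$.

We use Euclidean norms, and $TV$ denotes total variation distance.

**Definition 1.** A *regular control problem* with bound $L\ge2$ has states $s\in\mathbb R^n$, actions $a\in U\subset\mathbb R^m$ and transitions
$$s'=As+Ba+C\big(\varphi(s,a)+\xi\big),$$
where $\xi\in\mathbb R^k$ is drawn independently at each step. We require:

1. $\|A\|,\|B\|,\|C\|\le L$, and $U$ is the convex hull of at most $L$ points of norm at most $L$.
2. $R$ and $\varphi$ are $L$-Lipschitz, and $|\varphi|\le L$. For each $a$, both are locally constant in $s$ outside the box $\Omega=[-L,L]^n$.
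3. $E|\xi|\le L$, and $TV((1-\lambda)\xi+h,\ \xi)\le L(\lambda+|h|)$ for all $\lambda\in[0,\frac12]$ and $h\in\mathbb R^k$.

The last condition holds, for suitable $L$, if $\xi$ is standard Gaussian or uniform on a cube. There is no lower bound on $C$, so the noise may be tiny, singular or absent. The main case is $\varphi=0$, but the proof also allows this nonlinearity in the noise channel.

Let $D=n+m+k$. All size bounds omit a factor depending only on the dimensions, and $O(\cdot)$ in an exponent hides an absolute constant.

## 3 Lax simulation

The Hausdorff construction describes a game in which a leader picks an action and a follower answers it. The two states may exchange roles at every step. To compare optimal values, it is enough to keep the roles fixed.

**Definition 2.** Let $\ell_0=0$ and $\ell_{i+1}(s,u)=\sup_a\inf_b\delta(\ell_i)((s,a),(u,b))$. The *lax simulation distance* is $\ell_{fix}=\sup_i\ell_i$ on states and $\delta_{fix}=\sup_i\delta(\ell_i)$ on state-action pairs.

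The next bound is standard; we include its proof for completeness.

**Theorem 3.** *For all states and actions,*
$$v(s)-v(u)\le\ell_{fix}(s,u)\le d_{fix}(s,u),\qquad q(s,a)-q(u,b)\le\delta_{fix}((s,a),(u,b)).$$

*Proof:* If $v_i$ is a test function for $\ell_i$, then $q_{i+1}(s,a)-q_{i+1}(u,b)\le\delta(\ell_i)((s,a),(u,b))$. Applying $\sup_a\inf_b$ shows that $v_{i+1}$ is a test function for $\ell_{i+1}$. Monotonicity gives $\ell_i\le d_i$. The claims follow by induction and passage to the limit. ⋄

## 4 A covering bound for lax simulation

We now show that polynomially many classes suffice for any state to follow any other state in its class.

**Theorem 4.** *Consider a regular control problem and $\eta\in(0,\frac12)$. There are $\lambda\in(0,\frac12)$ and a partition of $\mathbb R^n$ into at most $N=(LH/\eta)^{O(D^2)}$ convex Borel classes with the following properties.*

*(a) If $s,u$ are in the same class, there is $\bar a(s,u)\in U$ such that*
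$$\delta_{fix}\big((s,a),(u,(1-\lambda)a+\lambda\bar a(s,u))\big)\le3\eta\quad\text{for all }a\in U.$$
*In particular, $\ell_{fix}(s,u)\le3\eta$.*

*(b) For each state $s$, the set $U$ has a partition into at most $N$ classes such that $\delta_{fix}((s,a),(s,b))\le3\eta$ whenever $a,b$ are in the same class.*

*The map $\bar a$ is Borel. Neither it nor the partitions depend on $R$, $\varphi$ or the law of $\xi$.*

The follower will move along a convex combination of the leader's trajectory and a fixed *guide* trajectory. Convex combinations respect actuator limits, a familiar device in set-invariance theory (Blanchini, 1999). The task is to find a guide that is not too large at any time when the leader might be in $\Omega$.

Fix the parameters
$$T=\lceil H\ln(1/\eta)\rceil,\quad \kappa=L+\frac{LT}{\eta},\quad \beta=4DL\kappa,\quad G=(2T+2)(8nLT)^n\beta,\quad \lambda=\frac{\eta}{11L^2GT},$$
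and let $W=[-\kappa,\kappa]^k$. Then $\gamma^T\le\eta$. By Markov's inequality, $\varphi(s,a)+\xi$ falls outside $W$ with probability at most $\eta/T$.

We treat noise in $W$ as an additional input. A *trajectory from the pair* $(x_0,a_0)\in\mathbb R^n\times\mathbb R^m$ is a sequence
$$x_{j+1}=Ax_j+Ba_j+Cw_j\qquad(0\le j<T),$$
with all $w_j\in W$, and $a_j\in U$ for $j\ge1$. It is a *trajectory from the state* $x_0$ if also $a_0\in U$. A convex combination of trajectories is a trajectory from the corresponding combination of starting points.

The first lemma says that one trajectory can serve many times at once. Its proof uses the Green's function of dichotomy theory (Coppel, 1978), with a circle chosen to avoid the spectrum.

**Lemma 5.** *Let $z,z'$ be trajectories with $z_0=z_0'$ and first actions of norm at most $3L$. If $t\le\tau<T$, $z'_t\in2\Omega$ and $z_\tau\in2\Omega$, then $|z_t|\le G$.*

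*Proof:* The inputs $e_j=z_{j+1}-Az_j$ and $e'_j=z'_{j+1}-Az'_j$ have norm at most $\beta$, as do all points of $2\Omega$. We may therefore assume $t<\tau$.

Choose $r\in[1,1+1/T]$ at distance at least $1/(4nT)$ from the modulus of every eigenvalue of $A$. This is possible because the excluded intervals have total length at most $1/(2T)$. For $|\zeta|=r$, we have $|\det(\zeta I-A)|\ge(4nT)^{-n}$ and $\|\zeta I-A\|\le2L$. Considering singular values gives $\|(\zeta I-A)^{-1}\|\le(2L)^{n-1}(4nT)^n$. For integers $j$, define
$$E_j=\frac1{2\pi\mathrm i}\oint_{|\zeta|=r}\zeta^j(\zeta I-A)^{-1}\,d\zeta.$$
For $|j|\le T$ we have $r^{j+1}\le4\le2L$, so $\|E_j\|\le(8nLT)^n$. Moreover, $E_{j+1}-E_jA$ equals $I$ if $j=-1$ and is zero otherwise. Hence
$$E_{t-j-1}e_j=E_{t-j-1}z_{j+1}-E_{t-j}z_j+\mathbf 1_{\{j=t\}}z_j.$$
Sum this over $j<\tau$, and subtract the same identity for $z'$, summed over $j<t$. The terms $E_tz_0$ cancel, leaving
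$$z_t=\sum_{j<\tau}E_{t-j-1}e_j-\sum_{j<t}E_{t-j-1}e'_j-E_{t-\tau}z_\tau+E_0z'_t.$$
There are at most $2T+2$ terms, each of norm at most $(8nLT)^n\beta$. ⋄

Next, we construct the classes. They record the distances to the facets of certain polytopes on a logarithmic scale, in the spirit of logarithmic quantizers (Elia & Mitter, 2001). A *sign* is one of $-,0,+$.

**Lemma 6.** *Let $Z$ be a Minkowski sum of at most $T$ sets $A^jBU$ and at most $T$ sets $A^jCW$, with $0\le j<T$. There is a family of $(LT/\eta)^{O(n)}$ affine functions on $\mathbb R^n$ with the following property. If each has the same sign at $p$ as at $p'$, and $p+Z$ meets $\Omega$, then $p'+Z$ meets $\Omega$ and $p+(p'-p)/\lambda+Z$ meets $2\Omega$.*

*Proof:* For $r=1,2$, the set $p+Z$ meets $r\Omega$ exactly when $p$ lies in the full-dimensional polytope $r\Omega-Z$. A facet of a Minkowski sum is a sum of faces of the summands (see Gritzmann & Sturmfels, 1993). Its direction space is therefore spanned by vectors from a list of length at most $n+T(k+L^2)$. The list consists of the coordinate directions of $\Omega$, the images of those of $W$, and the images of the vertex differences of $U$.

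Let $\mathcal N$ consist of the vectors $\nu$ with $\|\nu\|_1=1$ that are orthogonal to $n-1$ independent vectors from this list. Then $|\mathcal N|\le2(n+T(k+L^2))^{n-1}$. If $\psi_r$ is the support function of $r\Omega-Z$, then
$$r\Omega-Z=\{p:\nu\cdot p\le\psi_r(\nu)\text{ for all }\nu\in\mathcal N\},\qquad \psi_2(\nu)-\psi_1(\nu)=L.$$
Define the slack $\sigma_\nu(p)=\psi_2(\nu)-\nu\cdot p$. On $\Omega-Z$, it lies between $1$ and $\Delta=\operatorname{diam}(2\Omega-Z)$, and $\ln\Delta=O(T\ln L+\ln(D\kappa))$.

Take the functions $\psi_1(\nu)-\nu\cdot p$ and $\sigma_\nu(p)-(1+\lambda)^i$, for $\nu\in\mathcal N$ and integers $0\le i\le\log_{1+\lambda}\Delta$. Their number is as claimed. If $p\in\Omega-Z$ and the signs agree, the first kind gives $p'\in\Omega-Z$. The second gives $\sigma_\nu(p')\ge\sigma_\nu(p)/(1+\lambda)\ge(1-\lambda)\sigma_\nu(p)$. Thus, for every $\nu\in\mathcal N$,
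$$\sigma_\nu\big(p+(p'-p)/\lambda\big)=\frac{\sigma_\nu(p')-(1-\lambda)\sigma_\nu(p)}{\lambda}\ge0.\qquad\diamond$$

The last lemma turns a guide into a bound on the distance.

**Lemma 7.** *Let $a,b\in U$ with $|a-b|\le2L\lambda$, and suppose that $(u,b)=(1-\lambda)(s,a)+\lambda(z_0,\bar a_0)$. Let $z$ be a trajectory from $(z_0,\bar a_0)$. Assume that $|z_t|\le G$ at every time $t<T$ at which some trajectory from a pair on the segment $[(s,a),(u,b)]$ is in $\Omega$. Then $\delta_{fix}((s,a),(u,b))\le3\eta$.*

*Proof:* Let $\bar a_t,\bar w_t$ be the inputs of $z$. For any trajectory $x$ from $(s,a)$, with actions $a_t$, put
$$y_t=(1-\lambda)x_t+\lambda z_t,\qquad b_t=(1-\lambda)a_t+\lambda\bar a_t.$$
Then $(y_0,b_0)=(u,b)$. For all $t<T$, we have $b_t\in U$ and $|a_t-b_t|\le2L\lambda$. We first show that
$$|R(x_t,a_t)-R(y_t,b_t)|\le6LG\lambda,\qquad|\varphi(x_t,a_t)-\varphi(y_t,b_t)|\le6LG\lambda.\tag{1}$$
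If the segment $[x_t,y_t]$ misses $\Omega$, then $R(\cdot,a_t)$ and $\varphi(\cdot,a_t)$ are constant on it, and both differences are at most $2L^2\lambda$. Otherwise, $p=(1-\theta)x_t+\theta z_t\in\Omega$ for some $\theta\in[0,\lambda]$. The hypothesis applies to the trajectory $(1-\theta)x+\theta z$ and gives $|z_t|\le G$. Hence
$$|x_t-y_t|=\frac{\lambda|p-z_t|}{1-\theta}\le4G\lambda,$$
and (1) follows from the Lipschitz condition.

Let $c_t=\gamma^{T-t}+2\eta(T-t)/T$. We prove, by downward induction on $t=T,\dots,1$, that $\ell_i(x_t,y_t)\le c_t$ for all $i$ and all such trajectories. For $t=T$ this is trivial.

Suppose that it holds at $t+1$, where $t\ge0$. Fix the trajectory up to time $t$ and the action $a_t$, and let
$$X=Ax_t+Ba_t+C(\varphi(x_t,a_t)+\xi),\qquad Y=(1-\lambda)X+\lambda z_{t+1}.$$
Then $X$ has law $P(x_t,a_t)$, and
$$Y=Ay_t+Bb_t+C\big(\varphi(y_t,b_t)+(1-\lambda)\xi+h\big),$$
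where $h=(1-\lambda)\varphi(x_t,a_t)-\varphi(y_t,b_t)+\lambda\bar w_t$. By (1), $|h|\le7LG\lambda$. So the law of $Y$ is within $8L^2G\lambda$ of $P(y_t,b_t)$ in total variation.

With probability at least $1-\eta/T$, the point $X$ continues the trajectory, and then $\ell_i(X,Y)\le c_{t+1}$. Thus $E[f(X)-f(Y)]\le c_{t+1}+\eta/T$ for every test function $f$ of $\ell_i$. It follows that
$$\delta(\ell_i)((x_t,a_t),(y_t,b_t))\le6LG\lambda+\gamma c_{t+1}+\frac\eta T+8L^2G\lambda\le\gamma c_{t+1}+\frac{2\eta}T\le c_t.$$
For $t\ge1$, the action $a_t\in U$ is arbitrary, which completes the induction. For $t=0$, we obtain the lemma, since $c_0\le3\eta$. ⋄

*Proof of Theorem 4:* (a) The positions at time $t$ of trajectories from a state $s$ form the set $A^ts+Z_t$, where $Z_t=\sum_{j<t}A^j(BU+CW)$. For each $t<T$, apply Lemma 6 to $Z_t$ and compose the resulting functions with $s\mapsto A^ts$. Classify states by the signs of all these functions. The classes are convex. Any $M$ affine functions on $\mathbb R^n$ have at most $(2M+1)^n$ sign patterns (see Edelsbrunner, 1987), which gives the size bound.

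Let $s,u$ share a class. Let $J$ be the set of times $t<T$ at which some trajectory from $s$ is in $\Omega$. By Lemma 6, $J$ is the same for all states of the class, including those on $[s,u]$. Put $z_0=s+(u-s)/\lambda$. By the same lemma, for each $t\in J$ some trajectory from $z_0$ is in $2\Omega$ at time $t$.

Take as guide such a trajectory for $t=\max J$, or any trajectory from $z_0$ if $J$ is empty. Lemma 5 gives $|z_t|\le G$ for all $t\in J$. Let $\bar a(s,u)$ be the first action of the guide, and apply Lemma 7. The eligible input sequences form a compact polytope. Choosing its lexicographically least point makes $\bar a$ semialgebraic, hence Borel.

(b) Fix $s$. The positions at time $t$ of trajectories from $(s,a)$ form a set $\Lambda_t(a)+Z'_t$. Here $\Lambda_t$ is affine, and $Z'_t$ is $Z_t$ without the summand for the first action. Classify actions by the signs of the functions of Lemma 6 for $Z'_t$, composed with $\Lambda_t$. Add $O(m^2/\lambda)$ coordinate hyperplanes, so that each class has diameter at most $2L\lambda$. The count is as before.

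For $a,b$ in one class, $\bar a_0=a+(b-a)/\lambda$ has norm at most $3L$. Let $J$ be the set of times $t<T$ at which a trajectory from $(s,a)$ can be in $\Omega$. It is again constant on the class. Lemmas 6 and 5 give a guide from $(s,\bar a_0)$ with $|z_t|\le G$ on $J$, and Lemma 7 applies with $u=s$. ⋄

## 5 State aggregation

We now adapt the aggregation scheme of Taylor et al. to one-sided matching.

**Definition 8.** A *one-sided aggregation with error $\eta$* consists of a Borel map $\rho$ from $S$ to a finite set of representative states, finite sets $U_z\subseteq U(z)$ for the representatives, and relabelings $g_s:U_{\rho(s)}\to U(s)$ that are Borel in $s$. Writing $z=\rho(s)$, we require:

1. For each $a\in U(s)$, some $b\in U_z$ has $\delta_{fix}((s,a),(z,b))\le\eta$.
2. For each $b\in U_z$, we have $\delta_{fix}((z,b),(s,g_s(b)))\le\eta$.

The *aggregated MDP* has rewards $R(z,b)$, and moves from $(z,b)$ to $\rho(s')$, where $s'\sim P(z,b)$. A policy $\pi'$ in it is *lifted* to $\pi(s)=g_s(\pi'(\rho(s)))$.

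The two conditions may pair different actions. This is the freedom that a homomorphism lacks. Let $v',q'$ be the normalized optimal values of the aggregated MDP.

**Theorem 9.** *A one-sided aggregation with error $\eta$ satisfies $|v(s)-v'(\rho(s))|\le\eta H$ for all $s$. If $q'(z,\pi'(z))\ge v'(z)-\theta$ for all $z$, then the lifted policy has loss at most $2\eta H^2+\theta H$ at every state.*

*Proof:* By Theorem 3 and Definition 8, $|v(s)-\max_{b\in U_z}q(z,b)|\le\eta$ for $z=\rho(s)$. Let $\Delta=\sup_s|v(s)-v'(\rho(s))|$. The Bellman equations give $|q(z,b)-q'(z,b)|\le\gamma\Delta$. So $\Delta\le\eta+\gamma\Delta$, and $\Delta\le\eta H$. For $b=\pi'(z)$,
$$q(s,\pi(s))\ge q(z,b)-\eta\ge v'(z)-\theta-\gamma\Delta-\eta\ge v(s)-\theta-2\eta H.$$
Summing this one-step deficit along the trajectory of $\pi$, with discounting, proves the claim. ⋄

Combining this with the covering bound gives our main result.

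**Theorem 10.** *For every regular control problem and $\varepsilon\in(0,1)$, there is an aggregation with $(LH/\varepsilon)^{O(D^2)}$ state-action pairs such that, at every $s\in\mathbb R^n$,*
$$|v(s)-v'(\rho(s))|\le\varepsilon\qquad\text{and}\qquad(1-\gamma)\big(V^*(s)-V^\pi(s)\big)\le\varepsilon,$$
*where $\pi$ is the lift of any optimal aggregated policy. The partition, abstract actions and relabelings do not depend on $R$, $\varphi$ or the law of $\xi$.*

*Proof:* Apply Theorem 4 with $\eta=\varepsilon/(24H^2)$. Pick a representative $z$ in each class, and let $U_z$ contain one action from each action class at $z$. Set
$$g_s(b)=(1-\lambda)b+\lambda\bar a(\rho(s),s).$$
Part (a) gives the second condition of Definition 8 with error $3\eta$. Part (a) from $s$ to $\rho(s)$, followed by part (b), gives the first with error $6\eta$. Theorem 9 bounds both quantities by $\varepsilon/2$. ⋄

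**Corollary 11.** *Fix $D$, and consider a regular control problem in which $A,B,C,\gamma$ and the vertices of $U$ are rational. Suppose that we can evaluate $R$ to a requested precision, and sample next states and compare them with rational hyperplanes. With probability $1-\alpha$, we can compute a policy of loss at most $\varepsilon$ at every state. The time and number of queries are polynomial in $L$, $H$, $1/\varepsilon$, $\ln(1/\alpha)$ and the input length. The policy can be evaluated at rational states in polynomial time. If $C=0$, the algorithm is deterministic and needs no simulator.*

*Proof:* Take $L$ integral and $\varepsilon$ rational. All the affine functions in Section 4 then have rational coefficients of polynomial length. Insert them one at a time, using linear programming to list the realized sign patterns and a rational point of each. This gives the representatives and their action sets.

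Let $\theta=\varepsilon/(2H)$. Estimate each aggregated reward, and each transition law in total variation, to within $\theta/(8H)$. Hoeffding's inequality and a union bound show that polynomially many samples suffice. If $C=0$, compute the transitions exactly. The normalized optimal action values of the estimated model are within $\theta/4$ of $q'$. Value iteration to accuracy $\theta/4$ thus yields a policy with $q'(z,\pi'(z))\ge v'(z)-\theta$. By Theorem 9, its lift has loss at most $\varepsilon$.

Evaluating the lift requires one sign pattern and one lexicographic linear program for the guide. ⋄

Exponential dependence on $n$ cannot be avoided in Theorem 10. Take $A=I$ and $B=C=0$, with rewards $\max(0,1-|s-p|)$ for $p\in[0,1]^n$. For $\varepsilon<\frac12$, a partition that approximates all these values must cut the unit cube into sets of diameter at most $2\varepsilon$. It therefore has at least $(2\varepsilon)^{-n}$ classes.

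## 6 State constraints

We next allow hard constraints, which may be curved and may couple states with actions. We fix the initial state and let the policy use memory. In exchange, the size bound no longer involves the dynamics.

**Definition 12.** A *constrained control problem* is given by a compact convex set $\Gamma\subset\mathbb R^n\times\mathbb R^m$ of allowed state-action pairs, with projection $S\subset\mathbb R^n$. The next state is $As+Ba+w$. The noise $w$ is drawn independently at each step and has a log-concave density on the affine hull of its support; a constant $w$ is allowed. We require that $As+Ba+w\in S$ for all $(s,a)\in\Gamma$ and all $w$ in the support. The reward has Lipschitz constant at most $L/\operatorname{diam}\Gamma$, where $L\ge2$.

The invariance requirement amounts to discarding pairs from which the constraints cannot be maintained, an operation that preserves compactness and convexity.

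**Theorem 13.** *Consider a constrained control problem, $s_0\in S$ and $\varepsilon\in(0,1)$. There is a finite MDP with $(LH/\varepsilon)^{O(n)}$ states and $(LH/\varepsilon)^{O(m)}$ actions per state, whose transitions do not depend on $R$, with the following property. Any of its optimal policies can be converted into a history-dependent policy that uses only allowed actions and has loss at most $\varepsilon$ at $s_0$. The size bounds do not depend on $A$, $B$, $\Gamma$ or the noise law.*

We need two elementary facts. Estimates like the first are standard for log-concave laws (Lovász & Vempala, 2007). Take the density $p$ of $w$ to be upper semicontinuous, with a maximum at $w^*$. Let $W_\kappa=\{p\ge e^{-\kappa}p(w^*)\}$, a compact convex subset of the support.

**Lemma 14.** *We have $\Pr(w\notin W_\kappa)\le2^ne^{-\kappa/2}$. For $\bar w\in W_\kappa$ and $\lambda\in[0,1)$,*
$$TV((1-\lambda)w+\lambda\bar w,\ w)\le\lambda(n+\kappa).$$

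*Proof:* Outside $W_\kappa$, log-concavity gives
$$p(x)\le e^{-\kappa/2}\sqrt{p(x)p(w^*)}\le e^{-\kappa/2}p\big((x+w^*)/2\big).$$
Integration proves the first claim. It also gives $p((1-\lambda)x+\lambda\bar w)\ge e^{-\lambda\kappa}p(x)$. So the law of $w$ dominates $(1-\lambda)^ne^{-\lambda\kappa}$ times the law of $(1-\lambda)w+\lambda\bar w$. This factor is at least $1-\lambda(n+\kappa)$. ⋄

**Lemma 15.** *Let $F\subset\mathbb R^n$ be nonempty, compact and convex, and let $\theta\in(0,1)$. There is a center $o$ with $o+(F-F)/(2n+2)\subseteq F$. There is also a Borel rounding map $x\mapsto[x]$ on $F$, with at most $(2\lceil(n+1)/\theta\rceil+1)^n$ values, such that $[x]\in(1-\theta)x+\theta F$.*

*Proof:* Choose a simplex in $F$ of maximal volume within the affine hull of $F$. By maximality, every $x\in F$ has barycentric coordinates $x_i\in[-1,1]$. The barycenter of the simplex is therefore a suitable $o$.

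Let $M=\lceil(n+1)/\theta\rceil$. The integers $\lceil M(1-\theta)x_i\rceil$ sum to at most $M$. Increase the first until they sum to $M$, and divide by $M$ to obtain the coordinates of $[x]$. Then $([x]-(1-\theta)x)/\theta$ lies in the simplex. Hence $[x]\in F$, and its coordinates are multiples of $1/M$ in $[-1,1]$, which gives the count. ⋄

*Proof of Theorem 13:* First, for all $(s,a),(z,\bar a)\in\Gamma$ and $\theta\in[0,1)$,
$$\delta_{fix}\big((s,a),\ (1-\theta)(s,a)+\theta(z,\bar a)\big)\le\theta(L+nH).\tag{2}$$
Indeed, suppose inductively that $\ell_i(s,(1-\theta)s+\theta z)\le\theta(L+nH)$ for all $s,z\in S$. Pair the successor $s'$ of $(s,a)$ with $(1-\theta)s'+\theta(Az+B\bar a+w^*)$. By Lemma 14 with $\kappa=0$, the law of this point is within $\theta n$ of the transition law of the combined pair. So $\delta(\ell_i)$ between the two pairs is at most
$$(1-\gamma)\theta L+\gamma\theta(L+nH+n)\le\theta(L+nH).$$
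This completes the induction and proves (2). By Theorem 3, rounding a state or an action as in Lemma 15 lowers its value by at most $\theta(L+nH)$.

*The finite MDP.* For this proof, set
$$\eta=\frac\varepsilon4,\quad T=\lceil H\ln(1/\eta)\rceil,\quad\kappa=2\ln\frac{2^nT}{\eta},\quad\lambda=\frac{\eta}{L+T(n+\kappa)},\quad\theta=\frac{\lambda}{(2n+2)T}.$$
Let $F_t\subseteq S$ be the set of states reachable from $s_0$ in $t$ steps, using allowed actions and noise in $W_\kappa$. It is compact and convex. Lemma 15 supplies a center $o_t$ and a rounding map for each $F_t$, and a rounding map for each action set $U(x)$.

The abstract states are the pairs $(t,x)$, with $t<T$ and $x$ a rounded point of $F_t$, and a sink with reward zero. The actions at $(t,x)$ are the rounded points $b$ of $U(x)$, with reward $R(x,b)$. The next state is $(t+1,[Ax+Bb+w])$ if $w\in W_\kappa$ and $t+1<T$, and is the sink otherwise. Lemma 15 gives the size bounds.

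At each step, the two roundings and the event $w\notin W_\kappa$ cost at most $2\theta(L+nH)+\eta/T\le2\eta/T$. Downward induction gives $v'(t,x)\ge v(x)-\gamma^{T-t}-2\eta(T-t)/T$. In particular,
$$v'(0,s_0)\ge v(s_0)-3\eta.\tag{3}$$

*The policy.* For each $j=1,\dots,T$, fix a trajectory from $s_0$ that reaches $o_j$ at time $j$, with allowed actions and noise in $W_\kappa$. The controller stores an abstract state $(t,x_t)$ and guides $z^1_t,\dots,z^T_t\in S$, with all points initially at $s_0$. It maintains the identity
$$s_t=(1-\lambda)x_t+\frac\lambda T\sum_{j=1}^Tz^j_t.\tag{4}$$
Until time $j$, guide $j$ follows its fixed trajectory. Afterwards, it uses the lexicographically least allowed action and the noise $w^*$.

Let $\bar a$ and $\bar w\in W_\kappa$ be the averages of the guides' current actions and noises. If the abstract policy chooses $b$, the controller plays $(1-\lambda)b+\lambda\bar a$. By (4) and convexity, this action is allowed. Its reward is within $\lambda L$ of $R(x_t,b)$.

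The next state reveals $w$, and the controller computes $\hat w=(w-\lambda\bar w)/(1-\lambda)$. If $\hat w\notin W_\kappa$ or $t+1=T$, the abstract state becomes the sink, and the controller uses arbitrary allowed actions from then on. Otherwise, (4) holds at time $t+1$ with $x=Ax_t+Bb+\hat w\in F_{t+1}$ in place of $x_{t+1}$. The controller sets $x_{t+1}=[x]$ and restores (4) by adding
$$\frac{(1-\lambda)T}{\lambda}\,(x-[x])\ \in\ \frac{F_{t+1}-F_{t+1}}{2n+2}$$
to guide $t+1$. That guide is at $o_{t+1}$, so it remains in $F_{t+1}\subseteq S$.

Given the past, the law of $\hat w$ is within $\lambda(n+\kappa)$ of that of $w$, by Lemma 14. The law of the stored abstract trajectory is therefore within $T\lambda(n+\kappa)$ of its law in the finite MDP. Rewards are nonnegative, so the normalized return is at least
$$v'(0,s_0)-\lambda L-T\lambda(n+\kappa)=v'(0,s_0)-\eta.$$
Together with (3), this bounds the loss by $4\eta=\varepsilon$. ⋄

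## 7 Illustration

We give two noiseless regular control problems, so Theorem 10 applies to both. The first shows the cost of two-sided matching. For $\mu>1$, let
$$s'=\mu s+(\mu-1)a,\qquad a\in[-1,1],\qquad R(s,a)=\min\{1,\max\{0,(1+s)/2\}\}.$$

**Theorem 16.** *This problem has at least $\frac12\min(\mu,2)^{\lfloor H/2\rfloor}$ states in $[-1,1]$ at pairwise distance $d_{fix}\ge\frac12$. Hence any partition into classes of $d_{fix}$-diameter below $\frac12$ has at least this many classes.*

*Proof:* Call $f$ a *step of height $\alpha$ across $[p,p']$* if it is continuous, takes values in $[0,\alpha]$, vanishes on $(-\infty,p]$ and equals $\alpha$ on $[p',\infty)$. The half-lines $s\le-1$ and $s\ge1$ cannot be left. So $v_i$ is a step of height $1-\gamma^i$ across $[-1,1]$. It is also a test function for $d_i$.

If $f$ is a continuous test function for $d_i$, then so is $1-f$. Hence $\gamma f(s')$, as a function of $(s,a)$, is nonexpansive for $\delta(d_i)$. By the Hausdorff construction, both
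$$f_+(s)=\gamma\max_af(s')\qquad\text{and}\qquad f_-(s)=\gamma\min_af(s')$$
are test functions for $d_{i+1}$. If $f$ is a step of height $\alpha$ across $I$, then $f_\pm$ is a step of height $\gamma\alpha$ across $\psi_\pm(I)$, where $\psi_\pm(x)=(x\mp(\mu-1))/\mu$.

Apply $j$ of these operations to $v_i$, and let $i\to\infty$. We find that $d_{fix}(s,u)\ge\gamma^j$ whenever $[s,u]$ contains an image of $[-1,1]$ under a composition of $j$ maps $\psi_\pm$. These images have length $2\mu^{-j}$.

If $\mu\le2$, the images cover $[-1,1]$, so every subinterval of length $4\mu^{-j}$ contains one. Equally spaced points then give at least $\mu^j/2$ separated states. If $\mu>2$, the images are disjoint, and their $2^j$ left endpoints are separated. Finally, $j=\lfloor H/2\rfloor$ gives $\gamma^j\ge1-j/H\ge\frac12$. ⋄

The exponential growth comes from alternating maxima and minima, which two-sided matching must preserve. Optimal control uses only maxima.

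The second problem shows that relabeling is also needed. Let $A=\operatorname{diag}(2,3)$, $B=(1,2)^\top$, $U=[-1,1]$ and $R(s,a)=\max\{0,1-|s-(1,1)|\}$.

**Theorem 17.** *In this problem, any deterministic stationary policy with loss below $\frac12$ at every state uses at least $2^{\lfloor H/2\rfloor}/12$ distinct actions. In particular, it cannot be constant on the classes of a partition with fewer classes.*

*Proof:* For $\alpha\in[-1,1]$, start at $((1-\alpha)/2,(1-2\alpha)/3)$. The action $\alpha$ leads to $(1,1)$, where the action $-1$ earns reward $1$ forever.

Suppose instead that the first action is $\alpha+e$. Let $(x_t,y_t)$ be the offset from $(1,1)$ at time $t+1$, and write the action at that time as $b_t-1$, with $b_t\ge0$. Then
$$2^{-t}x_t=e+P,\qquad\tfrac12\,3^{-t}y_t=e+Q,$$
where $P=\sum_{i<t}2^{-i-1}b_i$ and $Q=\sum_{i<t}3^{-i-1}b_i\le\frac23P$. A positive reward at time $t+1$ requires $|x_t|,|y_t|<1$. In that case $P/3\le P-Q\le\frac32\,2^{-t}$, and so $|e|\le6\cdot2^{-t}$.

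Let $j=\lfloor H/2\rfloor$, which we may assume positive. If $|e|>12\cdot2^{-j}$, all rewards from time $j$ on vanish, and the loss is at least $\gamma^j\ge\frac12$. The policy must therefore use an action within $12\cdot2^{-j}$ of every $\alpha\in[-1,1]$. ⋄

This second bound uses a thin set of initial states. It concerns guarantees that hold at every state, like those of Taylor et al. and Theorem 10.

## 8 Discussion and future work

We showed that, for regular control problems of fixed dimension, instability does not force abstractions to grow exponentially with the horizon. State-dependent relabeling, the central idea of MDP homomorphisms, makes polynomial size possible, provided that actions are matched in one direction at a time. The price is that Theorem 9 controls only the lifts of optimal or nearly optimal abstract policies. A homomorphism also preserves the values of poor policies.

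Our results establish growth rates, and the constructions are too large to use as they stand. The exponent in Theorem 10 is quadratic in the dimension, while our lower bound is linear. We also do not know which curved action sets admit a polynomial guarantee at every state, since Theorem 13 handles them only from a given start and gives no running time.

Two further directions seem important. One is nonlinearity outside the noise channel, where convex combinations of trajectories are no longer trajectories. The other is learning. Our partitions need no knowledge of $R$, $\varphi$ or the noise law beyond the bound $L$, but they use $A$, $B$ and $C$ exactly. It would be useful to learn comparable representations from data, with a one-sided objective in place of the lax bisimulation loss.

## References

Bertsekas, D. P., & Shreve, S. E. (1978). *Stochastic optimal control: the discrete time case*. Academic Press.

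Blanchini, F. (1999). Set invariance in control. *Automatica*, *35*, 1747–1767.

Castro, P. S., & Precup, D. (2010). Using bisimulation for policy transfer in MDPs. *Proceedings of AAAI*.

Chatterjee, K., de Alfaro, L., Majumdar, R., & Raman, V. (2010). Algorithms for game metrics. *Logical Methods in Computer Science*, *6*(3).

Chow, C.-S., & Tsitsiklis, J. N. (1991). An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE Transactions on Automatic Control*, *36*, 898–914.

Coppel, W. A. (1978). *Dichotomies in stability theory*. Springer.

de Alfaro, L., Majumdar, R., Raman, V., & Stoelinga, M. (2008). Game refinement relations and metrics. *Logical Methods in Computer Science*, *4*(3).

Edelsbrunner, H. (1987). *Algorithms in combinatorial geometry*. Springer.

Elia, N., & Mitter, S. K. (2001). Stabilization of linear systems with limited information. *IEEE Transactions on Automatic Control*, *46*, 1384–1400.

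Ferns, N., Panangaden, P., & Precup, D. (2004). Metrics for finite Markov decision processes. *Proceedings of UAI*.

Gritzmann, P., & Sturmfels, B. (1993). Minkowski addition of polytopes: computational complexity and applications to Gröbner bases. *SIAM Journal on Discrete Mathematics*, *6*, 246–269.

Haesaert, S., Soudjani, S., & Abate, A. (2017). Verification of general Markov decision processes by approximate similarity relations and policy refinement. *SIAM Journal on Control and Optimization*, *55*.

Henzinger, M. R., Henzinger, T. A., & Kopke, P. W. (1995). Computing simulations on finite and infinite graphs. *Proceedings of FOCS*.

Hinderer, K. (2005). Lipschitz continuity of value functions in Markovian decision processes. *Mathematical Methods of Operations Research*, *62*, 3–22.

Liu, J. (2017). Robust abstractions for control synthesis: completeness via robustness for linear-time properties. *Proceedings of HSCC*.

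Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, *30*, 307–358.

Pola, G., Girard, A., & Tabuada, P. (2008). Approximately bisimilar symbolic models for nonlinear control systems. *Automatica*, *44*, 2508–2516.

Ravindran, B., & Barto, A. G. (2003). Relativized options: choosing the right transformation. *Proceedings of ICML*.

Ravindran, B., & Barto, A. G. (2004). Approximate homomorphisms: a framework for non-exact minimization in Markov decision processes. *Proceedings of KBCS*.

Rezaei-Shoshtari, S., Zhao, R., Panangaden, P., Meger, D., & Precup, D. (2022). Continuous MDP homomorphisms and homomorphic policy gradient. *Advances in Neural Information Processing Systems 35*.

Tabuada, P. (2008). An approximate simulation approach to symbolic control. *IEEE Transactions on Automatic Control*, *53*, 1406–1418.

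Taylor, J. J., Precup, D., & Panangaden, P. (2008). Bounding performance loss in approximate MDP homomorphisms. *Advances in Neural Information Processing Systems 21* (pp. 1649–1656).

Zamani, M., Pola, G., Mazo, M., & Tabuada, P. (2012). Symbolic models for nonlinear control systems without stability assumptions. *IEEE Transactions on Automatic Control*, *57*, 1804–1809.

Zhang, S., & Sun, X. A. (2022). Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, *196*.
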